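# Learning with linear constraints without multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Gori and Melacci that multitask learning under linear bilateral constraints is solved by a kernel expansion. The proof differentiates a function of one real variable. It uses no Lagrange multipliers, change of coordinates, or earlier representer theorem, and it covers non-convex losses and regularizers with a null space. Their separate result on non-negativeness is also examined: it fails as printed, and a corrected version is proved.

**Key words:** representer theorem; multitask learning; linear constraints.

## 1 Introduction

In the variational approach to regularization [2], the learned function is a combination of Green's functions centered on the examples. The main theorem of Gori and Melacci [1, Theorem 1] says that this remains true when several tasks are tied by a constraint $A\boldsymbol f(\boldsymbol x)=\boldsymbol b$ on the whole input space. Their argument invokes the multiplier rule for variational problems, commutes $A$ with the differential operator, computes the multipliers, which contain Dirac masses, and substitutes them into the Euler-Lagrange equations. (They defer the details to a technical report, which I have not seen.) Constrained variational calculus is also the basis of the later and more general theory in [3, 4].

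A second route is to build the constraint into the kernel, either by parametrizing the null space of $A$ [5, 6] or by conditioning a Gaussian prior [7]. To obtain the theorem by parametrization, one rewrites the loss and the regularizer in a basis of the null space, applies an unconstrained representer theorem such as that of [8], identifies the weights, and transforms back. Relatedly, it is shown in [9] that the mean of a Gaussian process inherits the linear constraints satisfied by its examples.

The proof given here varies the solution along the columns of the projector onto the null space of $A$, and reads off the expansion and its weights from the resulting identity. Both ingredients are classical. Using only variations that respect the constraints is the principle of virtual work [10], and the passage to Green's functions is the one in [2]. The contribution is the shorter proof that results from combining them: the constrained theorem needs only the single differentiation that proves the unconstrained one.

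## 2 The learning problem

Let $(\boldsymbol x_k,\boldsymbol y_k)\in X\times\mathbb R^p$, $k=1,\dots,\ell$, be the examples, and let $V_k(\boldsymbol z):=\mathcal L_e(\boldsymbol x_k,\boldsymbol y_k,\boldsymbol z)$ be the loss, differentiable in $\boldsymbol z\in\mathbb R^p$. Let $\mathcal F$ be a vector space of real functions on $X$, let $P$ be a linear (pseudo-differential) operator, and put $a(u,v):=\int_X Pu\cdot Pv\,d\boldsymbol x$. A prime denotes transposition. Given $\lambda>0$, $\boldsymbol b\in\mathbb R^q$ and $A\in\mathbb R^{q,p}$ with $AA'$ invertible, the problem of [1] is to minimize over $\boldsymbol f\in\mathcal F^p$

$$E(\boldsymbol f)=\sum_{k=1}^{\ell}V_k(\boldsymbol f(\boldsymbol x_k))+\frac\lambda2\sum_{j=1}^p a(f_j,f_j)\qquad\text{s.t.}\quad A\boldsymbol f(\boldsymbol x)=\boldsymbol b\ \ \forall\boldsymbol x\in X. \tag{1}$$

The operator $L=P^\star P$ has its usual weak meaning. Fix a subspace $\mathcal D\subseteq\mathcal F$ of test functions, whose addition preserves any boundary conditions and for which $a$ is finite on $\mathcal F\times\mathcal D$. Typical choices are the smooth compactly supported functions for operators of finite order, and the span of the translates of the kernel in the Gaussian case. Let $g$ be the Green's function of $L$, and write $g_k(\boldsymbol x):=g(\boldsymbol x-\boldsymbol x_k)$. Then $L$ maps $\mathcal F+\operatorname{span}\{g_k\}$ linearly to functionals on $\mathcal D$, and by definition

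$$\langle Lu,\varphi\rangle=a(u,\varphi),\qquad \langle Lg_k,\varphi\rangle=\varphi(\boldsymbol x_k)\qquad(u\in\mathcal F,\ \varphi\in\mathcal D). \tag{2}$$

On vector functions, $L$ acts componentwise. The Gram matrix is $G_{ik}:=g_i(\boldsymbol x_k)$.

For $\boldsymbol h\in\mathcal D^p$, the increment $E(\boldsymbol f+\boldsymbol h)-E(\boldsymbol f)$ equals

$$\Delta(\boldsymbol h):=\sum_k\big[V_k(\boldsymbol f(\boldsymbol x_k)+\boldsymbol h(\boldsymbol x_k))-V_k(\boldsymbol f(\boldsymbol x_k))\big]+\lambda\sum_j a(f_j,h_j)+\frac\lambda2\sum_j a(h_j,h_j). \tag{3}$$

Call $\boldsymbol f\in\mathcal F^p$ a *solution* if $A\boldsymbol f=\boldsymbol b$ and $\Delta(\boldsymbol h)\ge0$ for all $\boldsymbol h\in\mathcal D^p$ with $A\boldsymbol h=0$. Every minimizer of Eq. 1 with finite $E$ is a solution. The definition also makes sense when the constraint forces $E=\infty$, as happens if $X=\mathbb R^d$, $\boldsymbol b\ne0$, and $\|Pu\|^2$ contains a term $\alpha_0u^2$ with $\alpha_0>0$.

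## 3 Kernel expansion under linear bilateral constraints

Let $Q:=I_p-A'(AA')^{-1}A$ and $\boldsymbol\gamma_c:=A'(AA')^{-1}\boldsymbol b$. Direct multiplication gives

$$Q'=Q=Q^2,\qquad AQ=0,\qquad Q\boldsymbol\gamma_c=0,\qquad Q\boldsymbol z=\boldsymbol z-\boldsymbol\gamma_c\ \text{ whenever }A\boldsymbol z=\boldsymbol b. \tag{4}$$

**Theorem 1** (Gori and Melacci [1]). *Every solution has the form*

$$\boldsymbol f(\boldsymbol x)=\boldsymbol\gamma_c+\boldsymbol\psi(\boldsymbol x)+\sum_{k=1}^{\ell}\boldsymbol w_k\,g(\boldsymbol x-\boldsymbol x_k),\qquad \boldsymbol w_k=-\frac{Q\,\nabla V_k(\boldsymbol f(\boldsymbol x_k))}{\lambda}, \tag{5}$$

*where $\boldsymbol\psi\in\operatorname{Ker}L$ and $A\boldsymbol\psi=0$ on all of $X$. Let $W,Y,\Psi\in\mathbb R^{p,\ell}$ have columns $\boldsymbol w_k,\boldsymbol y_k,\boldsymbol\psi(\boldsymbol x_k)$, and let $\mathbf 1_\ell$ be the vector of ones. For the loss $V_k(\boldsymbol z)=\frac12\|\boldsymbol z-\boldsymbol y_k\|^2$,*

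$$W(\lambda I_\ell+G)=Q\,(Y-\Psi-\boldsymbol\gamma_c\mathbf 1_\ell'). \tag{6}$$

*If $A\boldsymbol y_k=\boldsymbol b$ for all $k$, the factor $Q$ in Eq. 6 can be omitted.*

*Proof.* Define $\boldsymbol w_k$ as in Eq. 5, and set

$$\boldsymbol\psi:=Q\boldsymbol f-\sum_k\boldsymbol w_kg_k .$$

Since $Q\boldsymbol f=\boldsymbol f-\boldsymbol\gamma_c$, the expansion holds. Since $\boldsymbol\psi$ takes values in the range of $Q$, we have $A\boldsymbol\psi=0$ and $Q\boldsymbol\psi=\boldsymbol\psi$.

To see that $L\boldsymbol\psi=0$, take $\varphi\in\mathcal D$ and a coordinate vector $\boldsymbol e_j$. As $AQ=0$, the function $t\mapsto\Delta(t\varphi\,Q\boldsymbol e_j)$ has a minimum at $t=0$. Its derivative there vanishes, so by $Q'=Q$ and Eq. 2,

$$0=-\lambda\sum_k w_{k,j}\,\varphi(\boldsymbol x_k)+\lambda\,a\big((Q\boldsymbol f)_j,\varphi\big)=\lambda\,\langle L\psi_j,\varphi\rangle .$$

For the quadratic loss, $\lambda\boldsymbol w_k=Q\boldsymbol y_k-Q\boldsymbol f(\boldsymbol x_k)$, that is, $\lambda W=QY-\Psi-WG$. This is Eq. 6, because $Q\Psi=\Psi$ and $Q\boldsymbol\gamma_c=0$. If $A\boldsymbol y_k=\boldsymbol b$ for all $k$, then $QY=Y-\boldsymbol\gamma_c\mathbf 1_\ell'$, which removes the factor $Q$. ∎

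For a positive semidefinite kernel $g$, the matrix $\lambda I_\ell+G$ is invertible, so Eq. 6 determines the weights once $\boldsymbol\psi$ is given. The theorem also has a converse, which needs no assumption on $G$.

**Proposition 1.** *Let the $V_k$ be convex, and let $\boldsymbol f\in\mathcal F^p$ satisfy Eq. 5 with $L\boldsymbol\psi=0$ and $A\boldsymbol\psi=0$. Then $\boldsymbol f$ is a solution. For the quadratic loss, the formula for $\boldsymbol w_k$ in Eq. 5 may be replaced by Eq. 6 together with $AW=0$.*

*Proof.* We have $A\boldsymbol f=A\boldsymbol\gamma_c=\boldsymbol b$, hence $Q\boldsymbol f=\boldsymbol\psi+\sum_k\boldsymbol w_kg_k$. If $\boldsymbol h\in\mathcal D^p$ and $A\boldsymbol h=0$, then $\boldsymbol h=Q\boldsymbol h$, and

$$\lambda\sum_j a(f_j,h_j)=\lambda\sum_j a\big((Q\boldsymbol f)_j,h_j\big)=\lambda\sum_k\boldsymbol w_k\cdot\boldsymbol h(\boldsymbol x_k)=-\sum_k\nabla V_k(\boldsymbol f(\boldsymbol x_k))\cdot\boldsymbol h(\boldsymbol x_k).$$

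Substituting in Eq. 3 and using convexity gives $\Delta(\boldsymbol h)\ge0$. For the last claim, $AW=0$ again gives $Q\boldsymbol f=\boldsymbol\psi+\sum_k\boldsymbol w_kg_k$. Eq. 6 then reads $\lambda\boldsymbol w_k=Q(\boldsymbol y_k-\boldsymbol f(\boldsymbol x_k))$, which is the formula in Eq. 5. ∎

The multipliers from which [1] starts can now be recovered as a consequence. If $L$ acts on constants as multiplication by $\alpha_0$, applying it to Eq. 5 gives

$$\lambda L\boldsymbol f+\sum_k\nabla V_k(\boldsymbol f(\boldsymbol x_k))\,\delta_{\boldsymbol x_k}=A'(AA')^{-1}\Big(\lambda\alpha_0\boldsymbol b+\sum_kA\nabla V_k(\boldsymbol f(\boldsymbol x_k))\,\delta_{\boldsymbol x_k}\Big).$$

The right-hand side is $-A'\hat{\boldsymbol\rho}$, with $\hat{\boldsymbol\rho}$ as in [1, Proposition 1].

## 4 Non-negativeness under a linear penalty

The other theorem of [1] is independent of the one above. It concerns a single task with quadratic loss and a penalty $\rho\int_Xf$, where $\rho<0$. Let $g$ be a positive semidefinite kernel, let $\alpha_0>0$, and put $c:=|\rho|/(\alpha_0\lambda)$. The function studied there is

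$$f=c+\sum_k w_kg_k,\qquad \boldsymbol w=(\lambda I_\ell+G)^{-1}(\boldsymbol y-c\mathbf 1_\ell). \tag{7}$$

Let $G_M:=\max_{\boldsymbol x\in X}\sum_kg_k(\boldsymbol x)>0$ and $y_M:=\max_ky_k$, and let $\beta_m$ be the least eigenvalue of $G$. Theorem 2 of [1] asserts that $w_k\ge-c/G_M$ for all $k$ and $f\ge0$, provided that

$$\zeta:=\lambda-G_M\big(1+\|G(\lambda I_\ell+G)^{-1}\mathbf 1_\ell\|_2\big)>0,\qquad c\ge\frac{G_M\,y_M^2\,\lambda^2\ell}{(\lambda+\beta_m)^2\,\zeta}. \tag{8}$$

These conditions do not suffice.

*Example 1.* Take $X=\mathbb R$ and $L=\frac12(1-d^2/dx^2)$, so that $g(x)=e^{-|x|}$. Use the single example $(0,-1)$ and $\lambda=3$. Then $G=G_M=\beta_m=1$ and $\zeta=7/4$, so $c=9/28$ satisfies Eq. 8. However, $w_1=-37/112<-c$ and $f(0)=-1/112<0$.

Both conclusions do hold under a threshold that is linear in the size of the labels. Put $\eta:=\max_k|y_k|$ and $\theta:=G_M/\lambda$.

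**Theorem 2.** *Suppose that $g\ge0$, and that*

$$\theta<1,\qquad c\ge\frac{\theta(1+\theta)}{1-\theta}\,\eta. \tag{9}$$

*Then the function in Eq. 7 has $w_k\ge-c/G_M$ for all $k$, and $f\ge0$ on $X$.*

*Proof.* Eq. 7 gives $\lambda w_k=y_k-f(\boldsymbol x_k)$. Let $m:=\max_k(-G_Mw_k)-c$, and suppose that $m>0$. From $w_k\ge-(c+m)/G_M$ we get $f\ge-m$. Hence $w_k\le(\eta+m)/\lambda$ for all $k$, and so $f\le c+\theta(\eta+m)$. Therefore

$$c+m=\theta\max_k\big(f(\boldsymbol x_k)-y_k\big)\le\theta\big(c+\theta(\eta+m)+\eta\big).$$

Rearranging gives $(1-\theta^2)m\le\theta(1+\theta)\eta-(1-\theta)c\le0$, a contradiction. Thus $w_k\ge-c/G_M$ for all $k$, and $f\ge c-(c/G_M)\sum_kg_k\ge0$. ∎

For $g\ge0$, this recovers the printed statement whenever $\ell y_M^2\ge8\eta$, for instance with at least eight labels in $\{0,1\}$ or in $\{-1,1\}$. Indeed, $\zeta\le\lambda-G_M$ and $0\le\beta_m\le G_{11}\le G_M$. So Eq. 8 gives $\theta<1$ and $c\ge8\eta\theta/\big((1+\theta)^2(1-\theta)\big)$, and Eq. 9 follows from $(1+\theta)^3\le8$.

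## 5 A worked example

The bilateral experiments of [1] use

$$A=\begin{bmatrix}1&1&0\\1&-3&5\end{bmatrix},\qquad\boldsymbol b=\begin{bmatrix}2\\7\end{bmatrix}.$$

Here $\boldsymbol\gamma_c=\frac1{11}(17,5,15)'$ and $Q=\boldsymbol n\boldsymbol n'/66$, with $\boldsymbol n=(5,-5,-4)'$. For the Gaussian kernel and $\boldsymbol\psi=0$, Eq. 6 gives $W=QY(\lambda I_\ell+G)^{-1}$. By Proposition 1,

$$\boldsymbol f=\boldsymbol\gamma_c+\frac{\boldsymbol n}{66}\sum_k s_kg_k,\qquad(\lambda I_\ell+G)\,\boldsymbol s=Y'\boldsymbol n,$$

is a solution. The three constrained tasks thus reduce to one scalar kernel machine trained on the labels $\boldsymbol n'\boldsymbol y_k$, whether or not the original labels satisfy the constraints.

## 6 Conclusions

The kernel expansion under linear bilateral constraints, with its weights and its linear system, follows from one variation along the constraint. The multipliers can be computed afterwards, but the proof does not need them. For the linear penalty, the conditions printed in [1] need correction, and Eq. 9 is a sufficient replacement for non-negative kernels.
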